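# OPTIMAL ERROR BOUNDS FOR THE RECOVERY OF APPROXIMATELY k-SPARSE SIGNALS WITH PARTIAL SUPPORT INFORMATION VIA WEIGHTED ℓ_p (0 < p ≤ 1) MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du and Wan bounded the error of weighted $\ell_p$ minimization under a restricted isometry condition, with coefficients that grow exponentially in $1/p$. In this paper, the worst-case error itself is determined, up to an absolute shift in the order of the restricted isometry constant (RIC). The result holds in every dimension, for arbitrary weights, and jointly in the noise level and the sparsity defect. Under $\ell_2$ bounded noise, the largest error at order $s$ lies between $\Omega_{s+7}$ and $\Omega_{s-3}$, where $\Omega_r$ is the value of a matrix-free variational problem. A parallel result holds for Dantzig selector noise. With noise, the worst case is taken over the feasible points whose objective does not exceed that of the signal. Without noise, the lower bound holds for exact minimizers, and we give a formula for the asymptotically optimal constant. We also derive explicit bounds free of the exponential growth.

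*Mathematics subject classification:* 94A12, 94A15.

*Key words:* Weighted $\ell_p$ minimization, Approximately $k$-sparse signal, Optimal error bound, Restricted isometry property, Dependent rounding.

## 1. Introduction

Compressed sensing seeks to reconstruct a nearly sparse signal $x\in\mathbb R^n$ from
$$y=Ax+z,\qquad A\in\mathbb R^{m\times n}.\tag{1.1}$$
We assume that the noise $z$ lies in a set $\mathcal B(\epsilon)$ of one of the two forms
$$\mathcal B^{\ell_2}(\epsilon)=\{z:\|z\|_2\le\epsilon\},\qquad \mathcal B^{DS}(\epsilon)=\{z:\|A^Tz\|_\infty\le\epsilon\}.$$
Given $0<p\le1$ and $\mathrm w\in[0,1]^n$, weighted $\ell_p$ minimization [10, 14] is the problem
$$\min\{F(v):\ y-Av\in\mathcal B(\varepsilon)\},\qquad F(v):=\|\mathrm w\circ v\|_p^p=\sum_i\mathrm w_i^p|v_i|^p.\tag{1.2}$$
A support estimate $\tilde T$ is usually encoded by
$$\mathrm w_i=w\in[0,1]\quad(i\in\tilde T),\qquad \mathrm w_i=1\quad(i\notin\tilde T).\tag{1.3}$$
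For a set $T$ of $k$ indices, typically those of the largest entries of $x$, write $|\tilde T|=\rho k$ and $|T\cap\tilde T|=\alpha\rho k$.

**Definition 1.1** ([3, 16]). *Let $\nu\in(0,1]^n$ and $\nu(S)=\sum_{i\in S}\nu_i$. The constant $\delta_{\nu,s}$ of $A$ is the least $\delta\ge0$ such that*
$$(1-\delta)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta)\|v\|_2^2\quad\text{whenever }\nu(\operatorname{supp}v)\le s.$$
*For $\nu=\mathbf 1$ and integer $s$, this is the classical RIC $\delta_s$.*

Much is known about the values of $\delta_{tk}$ that permit recovery. Sharp conditions were obtained for $\ell_1$ minimization in [2], for $\ell_p$ minimization at certain orders in [19, 20], and recently for the LASSO in [21]. Weighted problems were treated in [4] and, over the various ranges of $t$, by Ge, Chen and Ng [11–13].

For approximately sparse signals, Du and Wan [8] proved the following. Let $\alpha\ge\frac12$, and define $\sigma$, $\eta\ge0$ and $\delta(p,t,\sigma)$ by
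$$\sigma^{1-\frac p2}=w^p+(1-w^p)(1+\rho-2\alpha\rho)^{1-\frac p2},\qquad p\eta^{\frac2p}+2\eta=\frac{(2-p)\sigma}{t-1},\qquad \delta(p,t,\sigma)=\frac1{p\eta^{\frac2p-1}+1}.\tag{1.4}$$
If $\delta_{tk}<\delta(p,t,\sigma)$ for some $t\in[1+\frac{2-p}{2+p}\sigma,2]$ and $\varepsilon\ge\epsilon$, then under $\ell_2$ bounded noise a minimizer $\hat x$ satisfies
$$\|\hat x-x\|_2\le c_1(\varepsilon+\epsilon)+c_2\,k^{\frac12-\frac1p}\|\mathrm w\circ x_{T^c}\|_p.\tag{1.5}$$
Their explicit coefficients obey $c_1\ge2^{1/p-1}$ and $c_2\ge2^{2/p-1}$, however small $\delta_{tk}$ is. For unweighted $\ell_p$ minimization, earlier error bounds appear in [17], and examples limiting the instance optimality constants appear in [6]. To our knowledge, these works leave open how large the error can actually be when the recovery condition holds.

We address this question for every $\hat x$ that is **admissible**, meaning that
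$$y-A\hat x\in\mathcal B(\varepsilon)\quad\text{and}\quad F(\hat x)\le F(x).\tag{1.6}$$
Minimizers are admissible when $\varepsilon\ge\epsilon$, and (1.6) is the only property of them used in [8]. We prove an error bound and show that it is attained after a shift of the order by ten. The main step replaces an arbitrary measurement matrix by a rank-one model with the same residual $A^TA(\hat x-x)$, which handles both noise settings at once.

Section 2 defines the bound and collects the lemmas. Section 3 states the results, and Section 4 proves them. Section 5 compares the constants with those of (1.5), and Section 6 concludes.

## 2. Preliminaries

Fix $p$, $\mathrm w$, $\nu$, an arbitrary set $T$ with $|T|=k\ge1$, and $0<\delta<1$. Write $u_+=\max\{u,0\}$ and
$$\theta=\frac{2\delta}{1+\delta},\qquad\gamma=\varepsilon+\epsilon.$$
The number $\bar\theta$ is defined from $\bar\delta$ in the same way. If $\delta_{\nu,s}\le\delta$, then $M:=I-A^TA/(1+\delta)$ satisfies
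$$M\preceq I,\qquad 0\le v^TMv\le\theta\|v\|_2^2\quad\text{whenever }\nu(\operatorname{supp}v)\le s.\tag{2.1}$$
If $\hat x$ is admissible, $h=\hat x-x$ and $\beta=\|\mathrm w\circ x_{T^c}\|_p$, the triangle inequalities for the noise and for $|\cdot|^p$ give
$$Ah\in\mathcal B(\gamma),\qquad F(h_{T^c})\le F(h_T)+2\beta^p.\tag{2.2}$$

**Definition 2.1.** *Let $r>0$ and $\beta\ge0$. A profile of order $r$ is a pair of random vectors $a,b\in[0,\infty)^n$ on a finite probability space such that, for some $\tau\ge0$,*
$$\mathbb E\|b\|_2^2\le\mathbb E\langle a,b\rangle,\tag{2.3}$$
$$r\tau^2+\mathbb E\sum_i(b_i^2-\nu_i\tau^2)_+\le\theta\,\mathbb E\langle a,b\rangle,\tag{2.4}$$
$$\mathbb EF(a_{T^c})\le\mathbb EF(a_T)+2\beta^p.\tag{2.5}$$
*Let $\Omega^{\ell_2}_r(\gamma,\beta)$ and $\Omega^{DS}_r(\gamma,\beta)$ be the suprema of $(\mathbb E\|a\|_2^2)^{1/2}$ over the profiles that satisfy, respectively,*
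$$(1+\delta)\,\mathbb E\langle a,a-b\rangle\le\gamma^2,\qquad\qquad(1+\delta)\|a-b\|_\infty\le\gamma\ \text{ almost surely}.\tag{2.6}$$

We omit the superscript in statements valid for both. By (2.3) and the Cauchy–Schwarz inequality, every profile has $\mathbb E\langle a,b\rangle\le\mathbb E\|a\|_2^2$.

For $\nu=\mathbf 1$ and the weights (1.3), this problem has bounded size. Sum the laws of $(a_i,b_i)$ over each of the four sets determined by $T$ and $\tilde T$. This gives four measures of prescribed mass, which enter only through five integrals. By Carathéodory's theorem, nine atoms suffice in total. After rescaling, $k,n,r,\beta$ enter $\Omega^{\ell_2}_r$ only through $r/k$, $n/k$ and $k^{1/2-1/p}\beta$.

We will evaluate constants in two settings. In both, $\kappa:=\nu(T)$.

- **(S1)** The weights are (1.3), with any $\alpha$, and $\nu=\mathbf 1$, so that $\kappa=k$. Put $(m_1,m_2,m_3)=(\alpha\rho,\,1-\alpha\rho,\,(1-\alpha)\rho)$.
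- **(S2)** The weights are arbitrary and positive, and $\nu_i=\mathrm w_i^{2p/(2-p)}$. Put $(m_1,m_2,m_3)=(0,1,0)$, so that the terms containing $w$ below vanish.

For $t>0$ and $g_1,g_2\ge1$, let
$$g=(m_1g_1^2+m_2g_2^2)^{1/2},\qquad R=\frac{g^2+t-1}\theta,\qquad\Gamma(N)=w^p\min\{N_+,m_3\}+(N-m_3)_+,$$
$$D=\Gamma(R-g^2)-w^pm_1g_1^p-m_2g_2^p.$$
With the convention $1/0=\infty$, define
$$C_1(\delta,\bar\delta)=\frac{\sqrt{(1+\bar\delta)/2}}{\sqrt{\bar\delta(1-\delta)}-\sqrt{\delta(1-\bar\delta)}},\qquad C_2(t,\delta)=\sup_{g_1,g_2\ge1}\frac{2^{1/p}\sqrt R}{D_+^{1/p}},\tag{2.7}$$
and, for $t>1$,
$$C_2'(t,\delta)=\sup_{g\ge0}\frac{2^{1/p}\sqrt R}{(R-g^2-\sigma^{1-p/2}g^p)_+^{1/p}}.\tag{2.8}$$
The quantity $D$ grows like $g^2$, locally uniformly in $t$. Hence $C_2$ is finite exactly when $D>0$ everywhere. In that case the supremum is attained and is continuous in $t$.

**Proposition 2.1.** *In setting (S1), let $\alpha\ge\frac12$, $t>1$ and $\delta<\delta(p,t,\sigma)$. Then $C_2(t,\delta)\le C_2'(t,\delta)<\infty$.*

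*Proof.* We have $\Gamma(N)\ge N-(1-w^p)m_3$, $g_1\ge1$ and $m_3\le m_1$. Hölder's inequality therefore gives
$$\begin{aligned}D&\ge R-g^2-w^p(m_1g_1^p+m_2g_2^p)-(1-w^p)(m_3g_1^p+m_2g_2^p)\\&\ge R-g^2-\sigma^{1-p/2}g^p.\end{aligned}\tag{2.9}$$
Put $\eta_0=(\frac{1-\delta}{p\delta})^{p/(2-p)}$ and $\sigma_0=\frac{t-1}{2-p}(p\eta_0^{2/p}+2\eta_0)=\frac{(t-1)(1+\delta)}{(2-p)\delta}\eta_0$. The hypothesis says that $\eta<\eta_0$, so $\sigma<\sigma_0$. By the weighted AM–GM inequality,
$$R-g^2=\frac p2\cdot\frac{(1-\delta)g^2}{p\delta}+\Big(1-\frac p2\Big)\frac{(t-1)(1+\delta)}{(2-p)\delta}\ge\sigma_0^{1-p/2}g^p.$$
Thus the last expression in (2.9) is positive for $g>0$. It is also positive at $g=0$ and grows like $g^2$. □

We will use the following fact: if $\Lambda\succ0$, then
$$0\preceq G\preceq\Lambda^{-1}\quad\Longrightarrow\quad G\Lambda G\preceq G.\tag{2.10}$$
It holds because the spectrum of $\Lambda^{1/2}G\Lambda^{1/2}$ lies in $[0,1]$.

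The first lemma is the pivotal method of Deville and Tillé [7]. It takes the place of the sparse representation lemmas of [2, 20].

**Lemma 2.1.** *For $\pi\in[0,1]^n$, there is a finite martingale in $[0,1]^n$ that starts at $\pi$, has 2-sparse increments orthogonal to $\nu$, and ends at a vector $Z$ with at most one coordinate in $(0,1)$.*

*Proof.* While two coordinates $i,j$ are fractional, move along $\pm(\nu_je_i-\nu_ie_j)$ as far as the cube allows. Choose the sign at random so that the step has mean zero. Each step reduces the number of fractional coordinates. □

The next lemma extends positivity from sparse supports to fractional ones. For $\nu=\mathbf 1$ and constant $\pi$ it follows by averaging principal submatrices, as in [1]. We need it for nonconstant $\pi$.

**Lemma 2.2.** *Let $s>3$, and let $G$ be symmetric with $v^TGv\ge0$ whenever $\nu(\operatorname{supp}v)\le s$. If $\pi\in(0,1]^n$ and $\langle\nu,\pi\rangle\le s-3$, then*
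$$G+\operatorname{diag}\big(G_{ii}(\pi_i^{-1}-1)\big)\succeq0.$$

*Proof.* By adding a small multiple of $I$ and passing to the limit, we may assume $G_{ii}>0$. By a diagonal congruence, we may then assume $G_{ii}=\nu_i$. The matrix $W=\operatorname{diag}(\nu)-G$ has zero diagonal, and
$$v^TWv\le\sum_i\nu_iv_i^2\quad\text{whenever }\nu(\operatorname{supp}v)\le s.\tag{2.11}$$
Put $N(v,\pi)=\sum_{v_i\ne0}\nu_iv_i^2/\pi_i$. Let $\lambda$ be the maximum of $v^TWv/N(v,\pi)$ over all $\pi\in[0,1]^n$ with $\langle\nu,\pi\rangle\le s-3$ and all $v\ne0$ supported in $\operatorname{supp}\pi$. The substitution $v_i=\sqrt{\pi_i}\,u_i$ and compactness show that the maximum exists. We must prove $\lambda\le1$. Suppose instead that $\lambda>1$, and fix a maximizing pair $(v,\pi)$.

*Step 1: the maximizer.* Delete the coordinates where $v$ vanishes, and change signs so that $v>0$. By (2.11), the remaining $\nu_i$ sum to more than $s$. Since $\pi$ minimizes $N(v,\cdot)$, the Lagrange conditions give $\langle\nu,\pi\rangle=s-3$ and, after rescaling $v$,
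$$\pi_i=\min\{1,v_i\}.$$
Let $J=\{i:v_i<1\}$, and let $L$ be the space of vectors supported in $J$ and orthogonal to $\nu$. For small $d\in L$, the pairs $(v\pm d,\pi\pm d)$ are allowed and have the same value of $N$. By maximality, $Q(d):=-d^TWd$ is positive semidefinite on $L$.

*Step 2: enlarging $\pi$.* Choose $\xi>1$ so that $\pi_i'=\min\{1,\xi v_i\}$ satisfies $\langle\nu,\pi'\rangle=s-1$. Since $v_i/\pi_i'\ge1/\xi$,
$$N(v,\pi)-N(v,\pi')=\sum_{i\in J}\nu_i\frac{v_i}{\pi_i'}(\pi_i'-\pi_i)\ge\frac2\xi.\tag{2.12}$$
The set $J'=\{i:\xi v_i<1\}\subseteq J$ is nonempty. Put $f=v_{J'}$, $\mu=\langle\nu,f\rangle$, and $q_i=e_i-\nu_if/\mu\in L$ for $i\in J'$. Because $W_{ii}=0$,
$$Q(q_i)=\frac{2\nu_i(Wf)_i}{\mu}-\frac{\nu_i^2f^TWf}{\mu^2}.$$
Using $\nu_i\le1$, $Q(q_i)\ge0$ and $N(f,\pi)=\mu$, we obtain
$$\sum_{i\in J'}f_iQ(q_i)\le\sum_{i\in J'}\frac{f_i}{\nu_i}Q(q_i)=\frac{f^TWf}\mu\le\lambda.$$

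*Step 3: rounding.* Apply Lemma 2.1 to $\xi f$ on the coordinates $J'$. Each increment $\Delta$ is orthogonal to $\nu$, so $\Delta=\sum_i\Delta_iq_i$. It is 2-sparse, so $Q(\Delta)\le2\sum_i\Delta_i^2Q(q_i)$. Martingale increments are uncorrelated and $\operatorname{Var}Z_i\le\xi f_i$. Hence
$$\mathbb EQ(Z-\xi f)\le2\sum_{i\in J'}\operatorname{Var}(Z_i)\,Q(q_i)\le2\xi\lambda.$$
The vector $v'=v+(Z-\xi f)/\xi$ has mean $v$, and $\nu(\operatorname{supp}v')\le\langle\nu,\pi'\rangle+1=s$. By (2.12), (2.11) and $Z_i^2\le Z_i$,
$$\lambda N(v,\pi')\le\lambda N(v,\pi)-\frac{2\lambda}\xi\le\mathbb E\,v'^TWv'\le\mathbb E\sum_i\nu_iv_i'^2\le N(v,\pi').$$
This contradicts $\lambda>1$. □

**Lemma 2.3.** *Let $\delta<\bar\delta<1$. In a Euclidean space, suppose that $0\preceq\Pi\preceq I$ and*
$$\|b\|^2\le\langle a,b\rangle,\qquad\langle b,\Pi b\rangle\le\theta\langle a,b\rangle,\qquad(1+\delta)\langle a,a-b\rangle\le\gamma^2.$$
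*Then $\|a\|\le C_1(\delta,\bar\delta)\gamma$ or $\langle a,\Pi a\rangle\le\bar\theta\|a\|^2$. Moreover, $C_1(\delta,\bar\delta)\ge(1-\delta)^{-1/2}$.*

*Proof.* Let $\phi_0=\arccos\sqrt\theta-\arccos\sqrt{\bar\theta}$. Expanding the sine gives $C_1^{-1}=\sqrt{1+\delta}\,\sin\phi_0\le\sqrt{1-\delta}$.

Suppose the second alternative fails, and put $c=\langle a,b\rangle$. If $c>0$, write $\langle a,\Pi a\rangle=\|a\|^2\cos^2\phi$ and $\langle b,\Pi b\rangle=c\cos^2\psi$ with $\phi,\psi\in[0,\frac\pi2]$. Then $\psi-\phi\ge\phi_0$. The Cauchy–Schwarz inequalities for $\Pi$ and $I-\Pi$ give $c\le\|a\|\sqrt c\,\cos(\psi-\phi)$. So $c\le\|a\|^2\cos^2\phi_0$, which also holds if $c=0$. Hence $\gamma^2\ge(1+\delta)\|a\|^2\sin^2\phi_0$. □

**Lemma 2.4** (Shapley–Folkman, see [18]). *Let $V_1,\dots,V_l\subset\mathbb R^d$ be finite sets. Every point of $\sum_i\operatorname{conv}V_i$ is a sum of points $v_i\in\operatorname{conv}V_i$ with $v_i\in V_i$ for all but at most $d$ indices.*

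## 3. Main Results

We begin with the error bound, which places no restriction on the weights or on the accuracy of the support estimate.

**Theorem 3.1.** *Consider (1.1) with $z\in\mathcal B(\epsilon)$, in either noise setting. If $s>3$ and $\delta_{\nu,s}\le\delta$, then every admissible $\hat x$ satisfies*
$$\|\hat x-x\|_2\le\Omega_{s-3}\big(\varepsilon+\epsilon,\ \|\mathrm w\circ x_{T^c}\|_p\big).\tag{3.1}$$
*In particular, this holds for every minimizer of (1.2) when $\varepsilon\ge\epsilon$.*

For the converse, let $\mathcal E_s$ be the supremum of $\|\hat x-x\|_2$ over all matrices with $n$ columns and $\delta_{\nu,s}\le\delta$, all $x$ with $\|\mathrm w\circ x_{T^c}\|_p\le\beta$, all $z\in\mathcal B(\epsilon)$, and all admissible $\hat x$.

**Theorem 3.2.** *For every $s>3$ and all $\varepsilon,\epsilon,\beta\ge0$,*
$$\Omega^{\ell_2}_{s+7}(\gamma,\beta)\le\mathcal E^{\ell_2}_s\le\Omega^{\ell_2}_{s-3}(\gamma,\beta),\qquad\frac{\Omega^{DS}_{s+7}(\gamma,\beta)}{\sqrt{1+7/k}}\le\mathcal E^{DS}_s\le\Omega^{DS}_{s-3}(\gamma,\beta).\tag{3.2}$$
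*In the lower bounds, $T$ may be required to carry $k$ largest entries of $x$ if $\nu=\mathbf 1$, and $\hat x$ may be required to minimize (1.2) if $\gamma=0$. If $\gamma>0$ and $\Omega:=\Omega^{\ell_2}_{s-3}(\gamma,\beta)$ is finite, then*
$$\Big(1+\frac{20\,\Omega^2}{s\gamma^2}\Big)^{-1/2}\Omega\le\mathcal E_s^{\ell_2}\le\Omega.\tag{3.3}$$

**Remark 3.1.** Under $\ell_2$ bounded noise, (3.1) at order $s+10$ is at least as small as every bound in terms of these parameters that is valid for admissible points at order $s$. This includes (1.5). By (3.3), the bound is exact up to a factor $1+O(1/s)$ whenever $\Omega/\gamma$ stays bounded.

Without noise, the variational problem reduces to two variables.

**Theorem 3.3.** *In setting (S1) or (S2), let $t>0$ and $C_2(t,\delta)<\infty$. Then*
$$\Omega_{t\kappa}(0,\beta)\le C_2(t,\delta)\,\kappa^{\frac12-\frac1p}\beta,\tag{3.4}$$
*with equality when $\nu(T^c)/\kappa$ is large enough. Consequently, let $C$ be the least constant such that*
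$$\|\hat x-x\|_2\le C\kappa^{\frac12-\frac1p}\|\mathrm w\circ x_{T^c}\|_p$$
*for all noiseless minimizers, in all dimensions, under $\delta_{\nu,t\kappa}\le\delta$. Then $C\to C_2(t,\delta)$ as $\kappa\to\infty$ with the other parameters fixed.*

The noiseless formula also yields explicit bounds with noise. The free parameter $\bar\delta$ trades one coefficient against the other.

**Corollary 3.1.** *In setting (S1) or (S2), let $t>0$, $\delta_{\nu,t\kappa+3}\le\delta<\bar\delta<1$ and $C_2(t,\bar\delta)<\infty$. Under $\ell_2$ bounded noise, every admissible $\hat x$ satisfies*
$$\|\hat x-x\|_2\le\max\Big\{C_1(\delta,\bar\delta)(\varepsilon+\epsilon),\ C_2(t,\bar\delta)\,\kappa^{\frac12-\frac1p}\|\mathrm w\circ x_{T^c}\|_p\Big\}.\tag{3.5}$$
*Under DS noise in setting (S1), the same holds with $C_1$ replaced by $\sqrt{tk}\big/\big((1+\delta)(\sqrt{\bar\theta}-\sqrt\theta)\big)$.*

These results use three more units of order than [8]. The next theorem needs no shift, at the price of replacing $C_2$ by $C_2'$.

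**Theorem 3.4.** *In setting (S1), let $\alpha\ge\frac12$, let $tk>k$ be an integer, and let $\delta_{tk}\le\delta<\bar\delta<\delta(p,t,\sigma)$. Under $\ell_2$ bounded noise, every admissible $\hat x$ satisfies (3.5) with the finite constant $C_2'(t,\bar\delta)$ in place of $C_2(t,\bar\delta)$.*

**Remark 3.2.** In [8], non-integer orders are rounded up, and $\delta(p,t,\sigma)$ is nondecreasing in $t$. So Theorem 3.4 applies whenever (1.5) does. For $t\ge2$ we have $\eta<1$, so $\bar\delta=1/(1+p)$ is allowed once it exceeds $\delta$. With this choice $C_1\to(1-\delta)^{-1/2}$ as $p\to0$, which is the constant for least squares on a known support. The coefficient $c_1$ in (1.5) tends to infinity instead.

In setting (S2), an accurate support estimate also reduces the number of measurements. For $p=1$, savings of this kind are known from [15, 16].

**Corollary 3.2.** *Take the weights (1.3) with $w>0$, and put $\kappa=(1-\alpha\rho+\alpha\rho w^{2p/(2-p)})k$. Let $A$ have independent $N(0,1/m)$ entries, with $m\ge C(\rho k+(\kappa+1)\log(en))$. With probability at least $1-2e^{-cm}$, all signals and all admissible points under $\ell_2$ bounded noise satisfy*
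$$\|\hat x-x\|_2\le\max\Big\{\sqrt{30}\,(\varepsilon+\epsilon),\ \sqrt6\,2^{-\frac1p}\kappa^{\frac12-\frac1p}\|\mathrm w\circ x_{T^c}\|_p\Big\}.$$
*Here $C,c>0$ are absolute constants.*

If $\rho=O(1)$ and $\kappa=O(k/\log n)$, this requires $O(k+\log n)$ rows. The classical condition $\delta_{2k}\le1/10$ forces $m\gtrsim k\log(n/k)$ [9, Chapter 10].

## 4. Proofs of the Main Results

### 4.1. Proof of Theorem 3.1

Let $h=\hat x-x$, $r=s-3$ and $\beta=\|\mathrm w\circ x_{T^c}\|_p$. After changing the signs of columns, assume $h\ge0$. We construct a profile of order $r$ that satisfies (2.6) and $\mathbb E\|a\|_2^2\ge\|h\|_2^2$.

If $h_i=0$, set $a_i=b_i=0$. If $M_{ii}=0$, then row $i$ of $M$ vanishes, because all $2\times2$ principal submatrices are positive semidefinite. In this case set $a_i=h_i$ and $b_i=0$, so that $a_i-b_i=(h-Mh)_i$. Removing these two kinds of coordinates does not change the other entries of $Mh$. The construction below concerns the remaining coordinates.

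For $\tau\ge0$, define
$$\zeta_i=\max\{(Mh)_i,\tau\sqrt{\nu_i}\},\qquad d_i=\frac{\zeta_i-(Mh)_i}{h_i},\qquad\pi_i=\frac{M_{ii}}{M_{ii}+d_i},\qquad\mu_i=\frac1{1+d_i}.$$
The sum $\langle\nu,\pi\rangle$ is continuous in $\tau$ and tends to zero as $\tau\to\infty$. Take $\tau=0$ if the sum is at most $r$ there, and otherwise choose $\tau$ so that it equals $r$. In both cases,
$$\langle\nu,\pi\rangle\le r,\qquad\tau^2\langle\nu,\pi\rangle=r\tau^2.$$

Put $\tilde M=M+\operatorname{diag}(d)$. Then $\tilde Mh=\zeta$ and $d_i=M_{ii}(\pi_i^{-1}-1)$. Applying Lemma 2.2 to $M$ and to $\theta I-M$, and using $M\preceq I$, we get
$$0\preceq\tilde M\preceq\theta\operatorname{diag}(\pi)^{-1},\qquad\tilde M\preceq\operatorname{diag}(\mu)^{-1}.$$
By (2.10),
$$\sum_i\mu_i\zeta_i^2\le\langle h,\zeta\rangle,\qquad\sum_i\pi_i\zeta_i^2\le\theta\langle h,\zeta\rangle.\tag{4.1}$$
We have $\zeta_i\ge\tau\sqrt{\nu_i}$, and $\pi_i=1$ whenever this inequality is strict. Hence
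$$\sum_i\pi_i\zeta_i^2=r\tau^2+\sum_i(\zeta_i^2-\nu_i\tau^2)_+.\tag{4.2}$$

For $i\notin T$, let $(a_i,b_i)$ equal $(h_i/\mu_i,\zeta_i)$ with probability $\mu_i$, and $(0,0)$ otherwise. For $i\in T$, let $(a_i,b_i)=\sqrt{\mu_i}\,(h_i/\mu_i,\zeta_i)$. In both cases,
$$\mathbb Ea_i^2=h_i^2/\mu_i\ge h_i^2,\qquad\mathbb Ea_ib_i=h_i\zeta_i,\qquad\mathbb Eb_i^2=\mu_i\zeta_i^2,\qquad0\le b_i\le\zeta_i.$$
Thus (4.1) and (4.2) give (2.3) and (2.4). Off $T$ we have $\mathbb Ea_i^p=\mu_i^{1-p}h_i^p\le h_i^p$, and on $T$ we have $a_i\ge h_i$. So (2.2) gives (2.5).

Finally,
$$\frac{h_i}{\mu_i}-\zeta_i=(h-Mh)_i=\frac{(A^TAh)_i}{1+\delta}.$$
With the removed coordinates restored, this yields
$$(1+\delta)\,\mathbb E\langle a,a-b\rangle=\|Ah\|_2^2,\qquad(1+\delta)\|a-b\|_\infty\le\|A^TAh\|_\infty.$$
Since $Ah\in\mathcal B(\gamma)$, the relevant condition in (2.6) holds. □

### 4.2. Proof of Theorem 3.2

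The upper bounds follow from Theorem 3.1, since $\Omega_r$ is nondecreasing in $\beta$. For the lower bounds, take a profile of order $s+7$ that satisfies (2.6).

*Step 1: removing the randomness.* For $i\in T$, replace $(a_i,b_i)$ by $\big((\mathbb Ea_i^2)^{1/2},(\mathbb Eb_i^2)^{1/2}\big)$. The second moments are unchanged. The quantities $\mathbb Ea_ib_i$ and $\mathbb Ea_i^p$ do not decrease, while $\mathbb E(b_i^2-\nu_i\tau^2)_+$ and $\max|a_i-b_i|$ do not increase. So all constraints persist.

For $i\notin T$, apply Lemma 2.4 to the sets of values of
$$\big(a_i^2,\ a_ib_i,\ b_i^2,\ (b_i^2-\nu_i\tau^2)_+,\ \mathrm w_i^pa_i^p\big)\in\mathbb R^5.$$
It lets us change the laws, keeping the five summed expectations and introducing no new values, so that $(a_i,b_i)$ is deterministic outside a set $K_0\subseteq T^c$ with $|K_0|\le5$.

If $\nu=\mathbf 1$, also exchange the pairs at $i\in T$ and $j\in T^c\setminus K_0$ whenever $a_i<a_j$. This process terminates and preserves the constraints.

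*Step 2: splitting the tail.* Order $T^c\setminus K_0$ by increasing $\mathrm w_i^pa_i^p$. Let $P$ be the longest initial segment with $F(a_P)\le\beta^p$. Let $K$ consist of $K_0$ and the next two indices, or as many as remain. Let $P'$ be the rest of $T^c$. Then $|K|\le7$, and we claim that
$$F(a_{P'})\le F(a_T)+F(a_P).\tag{4.3}$$
This is clear if $P'$ is empty. Otherwise, let $c$ be the value of $\mathrm w_i^pa_i^p$ at the first index after $P$. By (2.5) and the maximality of $P$,
$$F(a_{P'})+F(a_P)+2c\le F(a_T)+2\beta^p<F(a_T)+2F(a_P)+2c,$$
which proves (4.3).

Define $(h_i,\zeta_i)=(a_i,b_i)$ on $P\cup P'$ and $(h_i,\zeta_i)=(0,0)$ on $K$. On $T$, put
$$h_i=\big(a_i^2+\mathbb E\|a_K\|_2^2/k\big)^{1/2},\qquad\zeta_i=\big(b_i^2+\mathbb E\|b_K\|_2^2/k\big)^{1/2}.$$
Then $\|h\|_2^2=\mathbb E\|a\|_2^2$ and $\|\zeta\|_2^2=\mathbb E\|b\|_2^2$. The Cauchy–Schwarz inequality gives $\langle h,\zeta\rangle\ge\mathbb E\langle a,b\rangle\ge\|\zeta\|_2^2$.

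On $K$, use $b_i^2\le(b_i^2-\nu_i\tau^2)_++\tau^2$. For every $S$ with $\nu(S)\le s$, we then have
$$\|\zeta_S\|_2^2\le s\tau^2+\sum_i(\zeta_i^2-\nu_i\tau^2)_+\le(s+7)\tau^2+\mathbb E\sum_i(b_i^2-\nu_i\tau^2)_+\le\theta\langle h,\zeta\rangle.\tag{4.4}$$

*Step 3: the matrix and the signal.* As in the counterexamples of [2, 5], we use a rank-one perturbation of the identity:
$$A=\sqrt{1+\delta}\,\Big(I-\frac{\zeta\zeta^T}{\langle h,\zeta\rangle}\Big)^{1/2}.$$
The fraction is read as zero if $\zeta=0$. By (4.4), $\delta_{\nu,s}\le\delta$. Also $A^TAh=(1+\delta)(h-\zeta)$.

In the $\ell_2$ setting, it follows that $\|Ah\|_2\le\gamma$. In the DS setting, for $i\in T$,
$$|h_i-\zeta_i|^2\le|a_i-b_i|^2+\mathbb E\|a_K-b_K\|_2^2/k.$$
So $\|A^TAh\|_\infty\le\sqrt{1+7/k}\,\gamma$. In this setting we keep $A$ and divide $h$ by $\sqrt{1+7/k}$.

Now put
$$x=-h_{T\cup P},\qquad\hat x=h_{P'},\qquad z=\frac\epsilon\gamma Ah,$$
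with $z=0$ if $\gamma=0$. Then $\hat x-x=h$, $z\in\mathcal B(\epsilon)$, $y-A\hat x\in\mathcal B(\varepsilon)$ and $F(x_{T^c})\le\beta^p$. By (4.3), $\hat x$ is admissible. Taking the supremum over profiles proves (3.2). When $\nu=\mathbf 1$, the exchanges in Step 1 ensure that $T$ carries $k$ largest entries of $x$.

If $\gamma=0$, then $\zeta=h$ and $\ker A=\mathbb Rh$. The feasible points are $(1-\lambda)x+\lambda\hat x$ with $\lambda\in\mathbb R$. Since $x$ and $\hat x$ have disjoint supports, the objective at such a point is
$$|1-\lambda|^pF(x)+|\lambda|^pF(\hat x)\ge F(\hat x).$$
So $\hat x$ is a minimizer.

*Step 4: proof of (3.3).* Let $(a,b)$ be a profile of order $s-3$ satisfying the $\ell_2$ condition in (2.6), and put $\lambda=\frac{s-3}{s+7}$. Then $(a,\lambda b)$ is a profile of order $s+7$, with $\lambda\tau$ in place of $\tau$, and
$$(1+\delta)\,\mathbb E\langle a,a-\lambda b\rangle\le\gamma^2+20\,\Omega^2/s.$$
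Multiplying the pair by $(1+20\Omega^2/(s\gamma^2))^{-1/2}$ restores (2.6) and leaves it a profile. Now apply (3.2). □

### 4.3. Proof of Theorem 3.3

If $\gamma=0$, then (2.3) and (2.6) force $a=b$. Assume $\mathbb E\|a\|_2^2>0$. Then $\tau>0$ because $\theta<1$, and we may increase $\tau$ until (2.4) is an equality. Put
$$u_i=\frac{a_i}{\tau\sqrt{\nu_i}},\qquad[\varphi(u)]_S=\frac1\kappa\sum_{i\in S}\nu_i\,\mathbb E\varphi(u_i),$$
and omit $S$ when it is the full index set. We have $\mathrm w_i^pa_i^p=\tau^p\nu_ic_iu_i^p$, where $c_i=\mathrm w_i^p$ in (S1) and $c_i=1$ in (S2). Let $(T_1,T_2)$ be $(T\cap\tilde T,T\setminus\tilde T)$ in (S1) and $(\emptyset,T)$ in (S2).

Let $G=[(u^2-1)_+]$. Choose $g_1,g_2\ge1$ such that
$$m_j(g_j^2-1)\ge[(u^2-1)_+]_{T_j}\quad(j=1,2),\qquad g^2=1+G.$$
Equality in (2.4) reads $t+G=\theta[u^2]$, so $[u^2]=R$. Since $[u^2]_{T_j}\le m_jg_j^2$, Jensen's inequality gives $[u^p]_{T_j}\le m_jg_j^p$. Moreover,
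$$[\min\{u^2,1\}]_{T^c}\ge R-G-1=R-g^2.$$
We have $u_i^p\ge\min\{u_i^2,1\}$. In (S1), the indices of $\tilde T\setminus T$ contribute at most $m_3$ to the last bracket, and all other indices of $T^c$ have $c_i=1$. Therefore, in both settings, $\mathbb EF(a_{T^c})\ge\kappa\tau^p\Gamma(R-g^2)$.

Now (2.5) gives $\kappa\tau^pD\le2\beta^p$. Since $\mathbb E\|a\|_2^2=\kappa\tau^2R$, this proves (3.4).

Conversely, take a maximizing pair $(g_1,g_2)$ in (2.7). Since $D>0$, we have $R-g^2>0$. Suppose $\nu(T^c)\ge\kappa(R-g^2)$. Set $u_i=g_j$ on $T_j$. Off $T$, take random $u_i\in\{0,1\}$ with $[u]_{T^c}=R-g^2$, filling $\tilde T\setminus T$ first in (S1). Choose $\tau$ with $\kappa\tau^pD=2\beta^p$. Then $a_i=b_i=\tau\sqrt{\nu_i}\,u_i$ is a profile attaining (3.4).

By Theorem 3.2, for large $\kappa$ the least constant $C$ lies between $C_2(t+7/\kappa,\delta)$ and $C_2(t-3/\kappa,\delta)$. Continuity in $t$ completes the proof. □

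### 4.4. Proof of Corollary 3.1

Take a profile of order $r=t\kappa$ that satisfies (2.6). Give the space of random vectors the inner product $\mathbb E\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. For any random vector $v$, linear programming duality gives
$$\max_{\pi}\ \mathbb E\sum_i\pi_iv_i^2=\min_{\tau\ge0}\Big\{r\tau^2+\mathbb E\sum_i(v_i^2-\nu_i\tau^2)_+\Big\},\tag{4.5}$$
where $\pi$ ranges over random vectors in $[0,1]^n$ with $\mathbb E\langle\nu,\pi\rangle\le r$.

Let $\Pi$ be multiplication by a maximizing $\pi$ for $v=a$. By (2.4) and (4.5), $\|\Pi^{1/2}b\|^2\le\theta\,\mathbb E\langle a,b\rangle$.

If $\|\Pi^{1/2}a\|^2\le\bar\theta\|a\|^2$, then (4.5) shows that $(a,a)$ is a noiseless profile for $\bar\delta$. Theorem 3.3 then gives $\|a\|\le C_2(t,\bar\delta)\kappa^{1/2-1/p}\beta$.

Otherwise, in the $\ell_2$ setting, Lemma 2.3 gives $\|a\|\le C_1\gamma$. In the DS setting with $\nu=\mathbf 1$, we have instead
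$$\sqrt{\bar\theta}\,\|a\|<\|\Pi^{1/2}b\|+\|\Pi^{1/2}(a-b)\|\le\sqrt\theta\,\|a\|+\frac{\sqrt r\,\gamma}{1+\delta}.$$
These estimates bound $\Omega_r$, and Theorem 3.1 applies. □

### 4.5. Proof of Theorem 3.4

Put $s=tk$, and assume $h=\hat x-x\ge0$ as before. If $h$ is $s$-sparse, then $\|h\|_2\le\gamma/\sqrt{1-\delta}\le C_1\gamma$. Assume that it is not.

Let $H_0$ index $k$ largest entries of $h$, and put $X=\|h_{H_0}\|_2$. As in [8], we combine (2.2), the bound $|T\triangle\tilde T|=(1+\rho-2\alpha\rho)k\le k$ and Hölder's inequality to get
$$\|h_{H_0^c}\|_p^p\le w^p\|h_T\|_p^p+(1-w^p)\|h_{T\triangle\tilde T}\|_p^p+2\beta^p\le(\sigma k)^{1-p/2}X^p+2\beta^p.\tag{4.6}$$

Choose $\ell>0$ with $\sum_{i\notin H_0}\min\{1,h_i/\ell\}=s-k$. Put
$$H=H_0\cup\{i:h_i\ge\ell\},\qquad j=|H|-k,\qquad q=s-|H|,\qquad f=h_{H^c}.$$
Then $f\ne0$ and $\|f\|_1=q\ell$.

Apply Lemma 2.1 to $f/\ell$ and multiply the result by $\ell$. Since $q$ is an integer, we obtain a random $Z\in\{0,\ell\}^{H^c}$ with mean $f$ and exactly $q$ nonzero entries. The increments are 2-sparse and uncorrelated, so (2.1) gives
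$$0\le V:=\mathbb E(Z-f)^TM(Z-f)\le q\ell^2-\|f\|_2^2.$$
Define $N,\tau>0$ by $N\tau=q\ell$ and $N\tau^2=\|f\|_2^2+V$. Then $\tau\le\ell$ and $N\ge q$. Hölder's inequality $\|f\|_1^{2-p}\le\|f\|_p^p\|f\|_2^{2-2p}$ gives $\|f\|_p^p\ge N\tau^p$. Hence
$$\|h_{H_0^c}\|_p^p\ge(j+N)\tau^p.\tag{4.7}$$

Consider the quadratic form in $(u,v)\in\mathbb R^2$ given by
$$\mathbb E(uh_H+vZ)^TM(uh_H+vZ)=(uh_H+vf)^TM(uh_H+vf)+v^2V.$$
Let $G$ be its matrix in the coordinates $(u\|h_H\|_2,\,v\sqrt N\tau)$, and let $\Pi=\operatorname{diag}(1,q/N)$. By (2.1), the left side shows that $0\preceq G\preceq\theta\Pi^{-1}$, and the right side shows that $G\preceq I$.

Put $a=(\|h_H\|_2,\sqrt N\tau)$ and $b=Ga$. Then $\|a\|_2\ge\|h\|_2$ and $(1+\delta)\langle a,a-b\rangle=\|Ah\|_2^2$. By (2.10), Lemma 2.3 applies. So either $\|h\|_2\le C_1\gamma$, or
$$\|h_H\|_2^2+q\tau^2\le\bar\theta\|a\|_2^2.$$

In the second case, define $g\ge0$ by
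$$kg^2\tau^2=\bar\theta\|a\|_2^2-(s-k)\tau^2\ \ge\ \|h_H\|_2^2-j\tau^2\ \ge\ X^2.$$
With $R=(g^2+t-1)/\bar\theta$, we have $\|a\|_2^2=k\tau^2R$ and
$$(j+N)\tau^2=\|a\|_2^2-(\|h_H\|_2^2-j\tau^2)\ge k\tau^2(R-g^2).$$
Now (4.6) and (4.7) give $k\tau^p(R-g^2-\sigma^{1-p/2}g^p)\le2\beta^p$. By Proposition 2.1 the expression in parentheses is positive, and therefore
$$\|h\|_2\le\tau\sqrt{kR}\le C_2'(t,\bar\delta)\,k^{1/2-1/p}\beta.\qquad\square$$

### 4.6. Proof of Corollary 3.2

Use setting (S2). Every set $S$ with $\nu(S)\le2\kappa+3$ lies in a set $\tilde T\cup S'$ with $|S'|\le2\kappa+3$. There are at most $(en)^{2\kappa+3}$ choices of $S'$.

For a fixed set of $d$ columns, the Gram matrix is within $1/10$ of the identity in operator norm, except with probability at most $2e^{C_0d-c_0m}$, where $C_0,c_0>0$ are absolute [9, Chapter 9]. A union bound gives $\delta_{\nu,2\kappa+3}\le1/10$ with the stated probability. Apply Corollary 3.1 with $t=2$ and $\bar\delta=1/5$, using the constants (5.1) below. □

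## 5. Numerical Comparisons

All values in this section come from closed formulas. Take $t=2$ and $\delta=1/10$, in setting (S1) with $\alpha\ge\frac12$ or in setting (S2). In both cases $D\ge R-g^2-g^p$, by (2.9) or by definition. Put $u=(g^2+1)/2$, so that $1\le g\le u$.

For $\bar\delta=1/5$, we have $R=6u$ and $D\ge3u+1\ge4\sqrt u$. Hence
$$C_1(\tfrac1{10},\tfrac15)=\sqrt{30},\qquad C_2(2,\tfrac15)\le\sqrt6\,2^{-1/p}.\tag{5.1}$$
When $w=1$, equality holds at $g=1$. So the asymptotically optimal noiseless constant under $\delta_{2k}\le1/5$ is exactly $\sqrt6\,2^{-1/p}$. It decays exponentially in $1/p$, whereas the noiseless constant of [8, Theorem 3.2] is at least $2^{1/p}$.

For the same $\bar\delta$ and all $g\ge0$, we have $R-g^2-g^p\ge g^2+2\ge2\sqrt{g^2+1}$. Hence $C_2'(2,\frac15)\le\sqrt3$.

For $\bar\delta=1/2$ and $p\le1/2$, we have $R=3u$ and $D\ge u+1-\sqrt u\ge\sqrt u$. Hence $C_1=\sqrt{15}/2$ and $C_2\le\sqrt3\,2^{1/p}$. Both are smaller than the coefficients in (1.5).

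The table lists the coefficients of $\varepsilon+\epsilon$ and of $k^{1/2-1/p}\|\mathrm w\circ x_{T^c}\|_p$ in setting (S1). The first row contains lower estimates, and the other rows contain upper estimates. In addition, (1.5) adds its two terms, while (3.5) takes their maximum.

| Bound | RIC order | $p=1/2$ | $p=1/4$ | $p=1/10$ |
|---|---|---|---|---|
| Du and Wan, (1.5) | $2k$ | 2; 8 | 8; 128 | 512; 524288 |
| Corollary 3.1, $\bar\delta=1/2$ | $2k+3$ | 1.94; 6.93 | 1.94; 27.8 | 1.94; 1774 |
| Corollary 3.1, $\bar\delta=1/5$ | $2k+3$ | 5.48; 0.62 | 5.48; 0.16 | 5.48; 0.0024 |
| Theorem 3.4, $\bar\delta=1/5$ | $2k$ | 5.48; 1.74 | 5.48; 1.74 | 5.48; 1.74 |

## 6. Conclusions

We have determined the worst-case error over admissible points of weighted $\ell_p$ minimization, for arbitrary weights, up to an absolute shift in the RIC order. For DS noise there is a further factor $\sqrt{1+7/k}$. The result gives the asymptotically optimal noiseless constant and removes the exponential growth of the coefficients in [8].

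Two questions remain open. We have not found the smallest possible shift of the order. Also, when noise is present, exact minimizers satisfy more than (1.6), so their worst-case error may be smaller than $\mathcal E_s$.
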